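# Tight bounds for the rectangular algorithm with arbitrary separable subtrahends on random quadratic problems over a simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**
Kuno's revised rectangular algorithm minimizes a convex function minus a separable convex function. We determine how much can be gained by choosing this subtrahend well when the objective is quadratic and the feasible set is the $n$-dimensional simplex. Suppose that the Hessian is a random symmetric matrix with entries uniform on $[-1,1]$, the linear coefficients are bounded, and the tolerance is fixed. With probability tending to one, the least number of relaxations over all separable subtrahends is $\exp(\Theta(\log^3 n))$. The lower bound holds for every subdivision rule, even if the subtrahend is chosen anew in each rectangle. The unmodified algorithm attains the upper bound with an explicit nonquadratic subtrahend, and no quadratic subtrahend does. We also give matching bounds for sparse random Hessians with at least $n^{\nu}$ expected nonzeros per row, for fixed $\nu>0$. The worst case over Hessians with entries in $[-1,1]$ is $\exp(\Theta(n))$.

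**Keywords** Global optimization · DC optimization · Branch-and-bound · Rectangular algorithm · ω-subdivision · Lower bounds

## 1 Introduction

On a compact convex set, a function $f$ of class $C^2$ has the DC representation

$$f(\mathbf x)=g(\mathbf x)-\rho\|\mathbf x\|^2, \tag{1}$$

with $g$ convex, as soon as $\rho$ is large enough. Kuno [13] used the separability of this subtrahend to minimize $f$ over a polytope by the rectangular algorithm of Falk and Soland [9]. Following Soland [16], he removed the rectangle constraints from the relaxations, and he proved convergence under ω-subdivision. His theorem allows any subtrahend $\sum_j h_j(x_j)$ with strictly convex terms, although both (1) and his experiments use quadratic ones. This raises the question of how far the algorithm can be improved by a better choice of the $h_j$.

Related choices have been studied for the αBB method [1]. Exponential and piecewise quadratic perturbations were proposed in [3,14], and an invariance argument for the quadratic and exponential forms was given in [10]. Undominated DC representations of quadratics and polynomials are treated in [6,2]. These papers compare underestimators. To our knowledge, they give no bound on the size of the branching tree that is valid for all separable subtrahends.

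In this paper, we prove such bounds for quadratic optimization over a simplex, with bounded coefficients and a fixed tolerance. Let the Hessian be random with density $p\ge n^{\nu-1}$, where $\nu>0$ is fixed. We show that, with probability tending to one, the best separable subtrahend leads to

$$\exp\left(\Theta\left(\frac{\ln^3 n}{\ln(16/p)}\right)\right)$$

relaxations. Kuno's algorithm attains this bound without modification. The order of the exponent cannot be lowered by changing the subdivision rule, restoring the rectangle constraints, or choosing a new subtrahend in each rectangle. Quadratic subtrahends need $\exp(\Omega(\sqrt{pn/\ln n}))$ relaxations, although the objective itself is quadratic.

These lower bounds measure the cost of separability and say nothing about the hardness of the problem. Quadratic optimization over a simplex has a polynomial-time approximation scheme [5]. Under various random models it has sparse solutions [8] or an exact doubly nonnegative relaxation [7].

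The paper is organized in the following way. Section 2 recalls the algorithm and defines the certificates to which the lower bounds apply. Section 3 constructs the subtrahend and bounds the number of relaxations. Section 4 develops the lower-bound argument and settles the worst case. Section 5 treats random matrices and then compares the construction with other separable underestimators for an arbitrary matrix.

## 2 Separable representations and the rectangular algorithm

Let $n\ge2$, let $\mathbf e$ be the all-ones vector, and put $\Delta=\{\mathbf x\in\mathbb R^n\mid \mathbf x\ge\mathbf 0,\ \mathbf e^{\mathsf T}\mathbf x\le1\}$. We consider the problem

$$\left|\begin{array}{l}\text{minimize } f(\mathbf x)=\frac12\mathbf x^{\mathsf T}\mathbf Q\mathbf x+\psi(\mathbf x)\\ \text{subject to } \mathbf x\in\Delta,\end{array}\right. \tag{2}$$

where $\mathbf Q$ is symmetric with entries in $[-1,1]$ and $\psi:\mathbb R^n\to\mathbb R$ is convex. The optimal value is $f^*$, and the tolerance is $\epsilon\in(0,1]$. For an index set $J$, we write $\mathbf e_J$ for its indicator vector and $\mathbf Q_J$ for the principal submatrix. A vector is *$k$-sparse* if it has at most $k$ nonzero entries.

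A *separable representation* of $f$ is an identity

$$f(\mathbf x)=g(\mathbf x)-\sum_{j=1}^n h_j(x_j),\qquad \mathbf x\in\Delta,$$

with $g$ convex on $\Delta$ and each $h_j$ strictly convex on $[0,1]$. The functions we construct are Lipschitz, so they have finite convex extensions as required in [13].

For a rectangle $M=[\mathbf s,\mathbf t]\subset[0,1]^n$, let $\delta_j^M$ be the secant of $h_j$ over $[s_j,t_j]$ minus $h_j$. We call it the *secant gap*. It is concave, positive on $(s_j,t_j)$, and nonpositive elsewhere. The function

$$\overline f^M(\mathbf x)=f(\mathbf x)-\sum_{j=1}^n\delta_j^M(x_j)$$

is convex on $\Delta$. The usual rectangular algorithm minimizes it over $\Delta\cap M$, while the algorithm revised_rectangular of [13] minimizes it over $\Delta$. Let $\boldsymbol\omega$ be the minimizer found.

Both algorithms start from $[0,1]^n$. They update the incumbent value $\alpha$ with $f(\boldsymbol\omega)$ and discard $M$ once $\alpha-\overline f^M(\boldsymbol\omega)\le\epsilon$. If $M$ is selected for branching, ω-subdivision cuts it along $x_j=\omega_j$ for an index $j$ maximizing $\delta_j^M(\omega_j)$. Since $\alpha\le f(\boldsymbol\omega)$, the rectangle is discarded immediately if

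$$\sum_{j=1}^n\delta_j^M(\omega_j)\le\epsilon. \tag{3}$$

### 2.1 Certificates left by the algorithm

A *separable underestimator* of $f$ on $M$ is a function $f(\mathbf x)-\sum_j\delta_j(x_j)$ that is convex on $\Delta\cap M$, where each $\delta_j$ is finite, concave and nonnegative on $[s_j,t_j]$. An *$\epsilon$-certificate* is a finite family of rectangles covering $\Delta$, each with a separable underestimator that is at least $f^*-\epsilon$ on $\Delta\cap M$. The underestimators on different rectangles need not be related.

Let $N(f,\epsilon)$ be the least number of rectangles in an $\epsilon$-certificate. Let $N_2(f,\epsilon)$ be the least number when every $\delta_j$ must be a polynomial of degree at most two; we call such a certificate *quadratic*.

Since $\alpha\ge f^*$, the rectangles discarded in a terminating run of either algorithm form an $\epsilon$-certificate. Hence the run solves at least $N(f,\epsilon)$ relaxations, whatever the representation and the subdivision and selection rules. The same holds for αBB and its variants whenever they subtract a concave separable perturbation from $f$ as a whole.

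## 3 A subtrahend with an entropy term

Suppose for a moment that $\psi=0$, the $h_j$ are of class $C^2$, and the feasible set is a rectangle. All the $h_j''$ then attain their minima $d_j$ at one feasible point, so $\mathbf Q+\operatorname{diag}(d_j)$ is positive semidefinite. The quadratics $d_jx^2/2$ therefore serve at least as well as the $h_j$. On a simplex this argument fails, because only a few coordinates can be large at once. We use this fact to concentrate the curvature of $h_j$ near zero.

### 3.1 Convexity and error

Let $\lambda\ge1$ and an integer $k\ge2$ satisfy

$$\mathbf v^{\mathsf T}\mathbf Q\mathbf v\ge-\lambda\|\mathbf v\|^2\quad\text{for every $k$-sparse }\mathbf v. \tag{4}$$

The next lemma is a form of Oliveira's transfer principle [15, Lemma 5.1]. We include the proof, which uses Maurey's sampling method.

**Lemma 3.1** *Under (4), every $\mathbf v\in\mathbb R^n$ satisfies*

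$$\mathbf v^{\mathsf T}\mathbf Q\mathbf v\ge-\lambda\|\mathbf v\|^2-\frac{4\lambda}{k}\|\mathbf v\|_1^2 .$$

*Proof* Let $\mathbf v\ne\mathbf 0$ and $\mathbf P=\mathbf Q+\lambda\mathbf I$. The diagonal entries of $\mathbf P$ are at most $2\lambda$. Consider the random vector that equals $\|\mathbf v\|_1\operatorname{sign}(v_j)\mathbf e_{\{j\}}$ with probability $|v_j|/\|\mathbf v\|_1$. Its mean is $\mathbf v$. The average $\mathbf y$ of $k$ independent copies is $k$-sparse, so

$$0\le\mathbb E\,\mathbf y^{\mathsf T}\mathbf P\mathbf y\le\frac{k-1}{k}\mathbf v^{\mathsf T}\mathbf P\mathbf v+\frac{2\lambda}{k}\|\mathbf v\|_1^2 .$$

The claim follows from $k-1\ge k/2$. □

The $\ell_1$ term can be absorbed by the entropy function, whose strong convexity in this norm is familiar from mirror descent [4]. Assume further that

$$k\ge 16\lambda\ln(n+1)/\epsilon, \tag{5}$$

and put

$$h(x)=\frac\lambda2x^2+\frac{8\lambda}{k}\left(x+\frac1n\right)\ln\left(x+\frac1n\right),\qquad K=\left\lceil\frac{2\lambda}{\epsilon}\right\rceil. \tag{6}$$

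**Lemma 3.2** *Under (4) and (5), the function $f(\mathbf x)+\sum_jh(x_j)$ is convex on $\Delta$. If all sides of $M$ have length at most $1/K$, the secant gaps of $h$ over these sides sum to at most $\epsilon$ at every $\mathbf x\in\Delta$.*

*Proof* For $\mathbf x\in\Delta$ we have $\sum_j(x_j+1/n)\le2$. The Cauchy–Schwarz inequality gives $\|\mathbf v\|_1^2\le2\sum_jv_j^2/(x_j+1/n)$. By Lemma 3.1, the matrix $\mathbf Q+\operatorname{diag}(h''(x_j))$ is positive semidefinite, which proves convexity.

The $j$th gap is nonpositive if $x_j\notin[s_j,t_j]$. Otherwise it is at most

$$(x_j-s_j)\bigl(h'(t_j)-h'(s_j)\bigr)\le x_j\left(\frac\lambda K+\frac{8\lambda}{k}\ln(n+1)\right)\le\epsilon x_j .$$

Summing over $j$ completes the proof. □

### 3.2 Steering the ω-subdivision

Lemma 3.2 suggests cutting along a grid, but ω-subdivision chooses its own cuts. We make it follow the grid by adding hinge functions to $h$.

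List the hyperplanes $x_j=u$, for $j=1,\dots,n$ and $u=1/K,\dots,(K-1)/K$, in lexicographic order of $(j,u)$. Denote the $i$th by $\Pi_i=\{\mathbf x\mid x_{j(i)}=u_i\}$. The *grid tree* has root $[0,1]^n$. A node $M=[\mathbf s,\mathbf t]$ is a leaf if $\mathbf e^{\mathsf T}\mathbf s=1$ or if no $\Pi_i$ meets its interior. Otherwise it is cut along the first $\Pi_i$ that meets its interior.

The following facts hold by induction. At every node, $\mathbf e^{\mathsf T}\mathbf s$ is a multiple of $1/K$ and is at most one. If $\Pi_i$ is the first hyperplane meeting the interior of $M$, then $u_i=s_{j(i)}+1/K$. In that case, each facet of $M$ that is not on the boundary of $[0,1]^n$ lies on some $\Pi_m$ with $m<i$.

Let $\Lambda$ be $\lambda+1$ plus a Lipschitz constant of $f$ on $\Delta$ in the $\ell_1$ norm. Working backward from the last index, define

$$\Lambda_i=\Lambda+\sum_{m>i}w_m,\qquad w_i=3K\Lambda_i .$$

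Our subtrahend consists of the functions

$$h_j(x)=h(x)+\sum_{i:\,j(i)=j}w_i\max\{x-u_i,0\},\qquad j=1,\dots,n. \tag{7}$$

By Lemma 3.2, these functions and $g=f+\sum_jh_j$ form a separable representation.

**Lemma 3.3** *Let $M=[\mathbf s,\mathbf t]$ be a node of the grid tree whose interior meets one of the hyperplanes, and let $\Pi_i$ be the first of them. Let $\boldsymbol\omega$ minimize $\overline f^M$ over $\Delta$ for the subtrahend (7).*

*(a) If $\mathbf e^{\mathsf T}\mathbf s<1$, then $\boldsymbol\omega\in M\cap\Pi_i$, and $j(i)$ is the only index maximizing $\delta_j^M(\omega_j)$.*

*(b) If $\mathbf e^{\mathsf T}\mathbf s=1$, then $\boldsymbol\omega=\mathbf s$.*

*Proof* Let $\varphi_m(\mathbf x)$ be the secant gap of $\max\{x_{j(m)}-u_m,0\}$ over the corresponding side of $M$. It is 1-Lipschitz and at most one on $[0,1]^n$. Since $h'(1)-h'(0)\le\lambda+1$, each secant gap of $h$ is $(\lambda+1)$-Lipschitz and at most $\Lambda$. Thus $\overline f^M+\sum_mw_m\varphi_m$ is $\Lambda$-Lipschitz on $\Delta$ in the $\ell_1$ norm.

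For $m<i$, the rectangle $M$ lies in a closed halfspace bounded by $\Pi_m$, and $-\varphi_m(\mathbf x)$ is the distance from $\mathbf x$ to that halfspace. The function $\varphi_i$ is a tent with its peak on $\Pi_i$. Its height is at least $1/(2K)$, and both of its slopes have magnitude at least $1/K$.

Put $M'=M\cap\Pi_i$ and $i'=i$ in case (a). Put $M'=M$ and $i'=i-1$ in case (b), where $i\ge2$ because $M$ is not the root. In both cases the lower corner of $M'$ belongs to $\Delta$.

Let $V$ be the $\ell_1$ distance from $\boldsymbol\omega$ to $M'$. Project $\boldsymbol\omega$ onto $M'$, and then move toward the lower corner until the coordinate sum is at most one. This gives $\mathbf z\in\Delta\cap M'$ with $\|\boldsymbol\omega-\mathbf z\|_1\le2V$.

The point $\mathbf z$ maximizes every $\varphi_m$ with $m\le i'$. Each coordinate contributing to $V$ corresponds either to a violated facet of $M$ or, in case (a), to the tent $\varphi_i$. Hence $\sum_{m\le i'}(\varphi_m(\mathbf z)-\varphi_m(\boldsymbol\omega))\ge V/K$. As the weights decrease,

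$$0\ge\overline f^M(\boldsymbol\omega)-\overline f^M(\mathbf z)\ge w_{i'}V/K-2\Lambda_{i'}V=\Lambda_{i'}V .$$

Therefore $\boldsymbol\omega\in M'$. In case (b), we have $\Delta\cap M=\{\mathbf s\}$. In case (a), the gap of index $j(i)$ is at least $w_i/(2K)>\Lambda_i$. Every other gap is at most $\Lambda_i$, because $\varphi_m(\boldsymbol\omega)=0$ for $m<i$. □

**Theorem 3.4** *Assume (4) and (5), and let $K=\lceil2\lambda/\epsilon\rceil$. With the subtrahend (7) and any selection rule,* revised_rectangular *solves (2) to tolerance $\epsilon$ with fewer than*

$$2\binom{n+K}{K}\le2(n+1)^K$$

*relaxations.*

*Proof* By Lemma 3.3(a), whenever the algorithm subdivides an internal node of the grid tree, it makes the same cut as that tree.

Every leaf satisfies (3). If no hyperplane meets its interior, all its sides have length $1/K$ and all $\varphi_m$ are nonpositive, so Lemma 3.2 applies. Otherwise Lemma 3.3(b) gives $\boldsymbol\omega=\mathbf s$, where all gaps vanish. Thus the algorithm generates a subtree of the grid tree.

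Passing to a lower child leaves one more coordinate that is never cut again. Passing to an upper child increases $\mathbf e^{\mathsf T}\mathbf s$ by $1/K$. An internal node is therefore reached by fewer than $n$ lower steps and fewer than $K$ upper steps. The number of internal nodes is at most $\sum_{a<n,\,b<K}\binom{a+b}{a}=\binom{n+K}{K}-1$. □

The weights $w_i$ are exponentially large, and their only purpose is to control ω-subdivision. If the cuts of the grid tree are prescribed directly, the usual algorithm attains the same bound with $h_j=h$.

## 4 Limits of separable subtrahends

We now show that a small certificate forces low curvature at two different scales. No smoothness of the $\delta_j$ is assumed.

For a concave function $\delta$, let $\delta'$ be its right derivative. We call $y$ *regular* if $\delta'$ is differentiable at $y$. If $\delta$ is concave and nonnegative on $[0,w]$, then

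$$-\frac{\delta(u)}{w-u}\le\delta'(u)\le\frac{\delta(u)}{u},\qquad0<u<w. \tag{8}$$

**Lemma 4.1** *(a) If $\delta$ is concave on an interval whose interior contains $[u,v]$, where $u<v$, then some regular $y\in(u,v)$ satisfies $-\delta''(y)\le(\delta'(u)-\delta'(v))/(v-u)$.*

*(b) Let $f$ be quadratic with Hessian $\mathbf H$, and let $f-\sum_j\delta_j$ be a separable underestimator on $M$. Suppose that $\mathbf x$ stays in $\Delta\cap M$ under all small changes of the coordinates in $J$, and that $x_j$ is regular for $\delta_j$ for each $j\in J$. Then $\mathbf H_J-\operatorname{diag}(\delta_j''(x_j))_{j\in J}$ is positive semidefinite.*

*Proof* The monotone function $-\delta'$ is differentiable almost everywhere, and the integral of its derivative is at most its increment. This gives (a).

At a regular point, $\delta(y+z)+\delta(y-z)-2\delta(y)=\delta''(y)z^2+o(z^2)$. The second differences of the underestimator at $\mathbf x$ are nonnegative in every direction supported on $J$. This gives (b). □

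The next lemma is a counting argument of the kind long used for branch-and-bound trees in integer programming (see, e.g., [11]).

**Lemma 4.2** *Let $k$ be a positive integer, $\tau=1/(2k)$ and $b_0>0$. Suppose that fewer than $(n/(b_0+k))^k$ rectangles in $[0,1]^n$ cover $\Delta$. Then there are disjoint index sets $A,B$ with $|A|\le k$ and $|B|>b_0$ such that one of the rectangles contains*

$$\{\tau\mathbf e_A+\mathbf y\mid\mathbf y\in Y\},\qquad Y=\{\mathbf y\mid\mathbf 0\le\mathbf y\le\tau\mathbf e_B,\ \mathbf e^{\mathsf T}\mathbf y\le1/2\}.$$

*This set lies in $\Delta$.*

*Proof* Consider the points $\tau\mathbf e_S\in\Delta$ with $|S|=k$. Some rectangle $[\mathbf s,\mathbf t]$ contains more than a fraction $((b_0+k)/n)^k$ of them. Put $A=\{j\mid s_j>0\}$ and $B=\{j\mid s_j=0,\ t_j\ge\tau\}$.

Each point $\tau\mathbf e_S$ in the rectangle satisfies $A\subset S\subset A\cup B$. Hence $|A|\le k$, and $\tau\in[s_j,t_j]$ for $j\in A$. The fraction contained is at most $(|A\cup B|/n)^k$, so $|B|>b_0$. The stated inclusions follow from the definitions of $A$ and $B$ and from $\tau|A|\le1/2$. □

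**Lemma 4.3** *Let $f$ be quadratic with Hessian $\mathbf H$. Let $k$ be a positive integer, and let $\mathcal L$ be a set of $L\ge1$ powers of two in $[k,b_0/4]$. Assume that*

$$f(\mathbf x)-f^*+\epsilon\le\Gamma\quad\text{for all }\mathbf x\in\Delta\text{ with }\|\mathbf x\|_\infty\le1/(2k), \tag{9}$$

*and that some $\epsilon$-certificate has fewer than $(n/(b_0+k))^k$ rectangles. Then there are $l\in\mathcal L$ and an index set $J$ with $|J|\ge b_0/2$ that have the following properties.*

*(a) For all disjoint $S,T\subset J$ with $|S|\le k$ and $|T|\le l$, the matrix*

$$\left(\mathbf H+128\Gamma\operatorname{diag}\left(k\,\mathbf e_S+\frac lL\,\mathbf e_T\right)\right)_{S\cup T}$$

*is positive semidefinite.*

*(b) If the certificate is quadratic, then $\mathbf H_J+128\Gamma k\,\mathbf I$ is positive semidefinite.*

*Proof* Take the rectangle given by Lemma 4.2, together with its functions $\delta_j$, and let $b=|B|$. The certificate inequality, (9), and the nonnegativity of the $\delta_j$ give

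$$\sum_{j\in B}\delta_j(y_j)\le\Gamma,\qquad\mathbf y\in Y.$$

Taking $\mathbf y=\mathbf e_B/(2b)$ and using (8), we obtain $\sum_{j\in B}\delta_j'(1/(2b))\le2b\Gamma$.

Next, average over the points $\mathbf y=\mathbf e_S/(4k)$ with $S\subset B$ and $|S|=2k$. This gives $\sum_{j\in B}\delta_j(1/(4k))\le b\Gamma/(2k)$. By (8) with $w=\tau$, it follows that $\sum_{j\in B}\delta_j'(1/(4k))\ge-2b\Gamma$. Thus

$$\sum_{j\in B}\left(\delta_j'\Bigl(\frac1{2b}\Bigr)-\delta_j'\Bigl(\frac1{4k}\Bigr)\right)\le4b\Gamma. \tag{10}$$

For $m\in\mathcal L\cup\{k\}$, define

$$I_m=\left(\frac1{8m},\frac1{4m}\right),\qquad D_j(m)=\delta_j'\Bigl(\frac1{8m}\Bigr)-\delta_j'\Bigl(\frac1{4m}\Bigr)\ge0 .$$

All these intervals lie in $[1/(2b),1/(4k)]$, and those with $m\in\mathcal L$ are disjoint. By (10), we have $\sum_{j\in B}D_j(k)\le4b\Gamma$, and some $l\in\mathcal L$ satisfies $\sum_{j\in B}D_j(l)\le4b\Gamma/L$. Markov's inequality shows that

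$$J=\{j\in B\mid D_j(k)\le16\Gamma,\ D_j(l)\le16\Gamma/L\}$$

has at least $b/2$ elements.

Given $S$ and $T$, use Lemma 4.1(a) to choose regular points as follows. For $j\in S$, take $y_j\in I_k$ with $-\delta_j''(y_j)\le128\Gamma k$. For $j\in T$, take $y_j\in I_l$ with $-\delta_j''(y_j)\le128\Gamma l/L$. Set the other coordinates of $\mathbf y$ to zero. Then $\mathbf e^{\mathsf T}\mathbf y<1/2$, and $0<y_j<\tau$ on $S\cup T$. Lemma 4.1(b) at $\tau\mathbf e_A+\mathbf y$ proves (a).

If the certificate is quadratic, then $-\delta_j''$ is a constant, at most $128\Gamma k$ for $j\in J$. Lemma 4.1(b) at a relative interior point of $\tau\mathbf e_A+Y$ proves (b). □

A first consequence is that no separable subtrahend avoids exponential growth in the worst case.

**Theorem 4.4** *For fixed $\epsilon\in(0,1]$, every instance of (2) has a separable representation with which* revised_rectangular *solves $\exp(O(n))$ relaxations. For $f(\mathbf x)=-\frac12(\mathbf e^{\mathsf T}\mathbf x)^2$, we have $N(f,\epsilon)\ge\exp(\Omega(n))$.*

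*Proof* Condition (4) holds with $\lambda=n$ for every $k$. Theorem 3.4 and the estimate $\binom{n+K}{K}\le2^{n+K}$ give the upper bound.

For the lower bound, (9) holds with $\Gamma=3/2$. Let $b_0=n/2$ and $k=\lfloor an\rfloor$. Choose the constant $a>0$ so small that $[k,n/8]$ contains $L>192$ powers of two for large $n$.

Suppose that $N(f,\epsilon)<(n/(b_0+k))^k$. Apply Lemma 4.3(a) with $S=\emptyset$ and $|T|=l$ to the vector $\mathbf e_T/\sqrt l$. We obtain $-l+192\,l/L\ge0$, which is false. Hence $N(f,\epsilon)\ge(n/(b_0+k))^k\ge(3/2)^k$. □

## 5 Random quadratic problems

Fix $\nu\in(0,1]$, and let $p=p(n)$ satisfy $n^{\nu-1}\le p\le1$. Let the entries of $\mathbf Q$ on and above the diagonal be independent. Each is zero with probability $1-p$ and otherwise uniform on $[-1,1]$. Put

$$r=\frac{\ln n}{\ln(16/p)} .$$

For large $n$ we have $1\le r\le\ln n$. Let $G$ be the graph in which distinct indices $i,j$ are adjacent when $q_{ij}\ge1/2$.

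**Lemma 5.1** *With probability tending to one, both of the following hold.*

*(a) For every $k\ge1$ and every $k$-sparse $\mathbf v$, we have $|\mathbf v^{\mathsf T}\mathbf Q\mathbf v|\le33\sqrt{kr}\,\|\mathbf v\|^2$.*

*(b) Every set $J$ with $|J|\ge n^{1-\nu/4}/2$ induces a subgraph of $G$ with average degree at least $p|J|/8$.*

*Proof* (a) Let $\sigma=\ln(16/p)$. For every real $t$,

$$\mathbb E\,e^{tq_{ij}}\le1+p(\cosh t-1)\le e^{6t^2/\sigma}.$$

For $|t|\ge\sigma/2$, the second inequality holds because the middle term is at most $e^{|t|}$. For $|t|\le\sigma/2$, it follows from $p(\cosh t-1)\le8t^2e^{-\sigma/2}\le6t^2/\sigma$.

For a fixed unit vector $\mathbf v$, the squares of the coefficients in $Z=2\sum_{i<j}q_{ij}v_iv_j$ sum to at most two. Hence $\Pr(|Z|\ge z)\le2\exp(-\sigma z^2/48)$. For $z=16\sqrt{kr}$, this is at most $2n^{-5k}$.

The unit sphere of $\mathbb R^k$ has a $1/4$-net of at most $9^k$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net [17, Chapter 4]. Take a union bound over $k\le n$, the supports and the nets. With probability tending to one, the off-diagonal part of every principal submatrix of order $k$ has norm at most $32\sqrt{kr}$. The diagonal adds at most one. The case $k>n$ follows from the case $k=n$.

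(b) A set of size $m$ spans $pm(m-1)/8$ edges in expectation. For $m\ge4$, Chernoff's inequality bounds the probability of fewer than $pm^2/16$ edges by $\exp(-pm(m-1)/144)$. Since $pm\ge n^{3\nu/4}/2$, this is at most $n^{-2m}$ for large $n$. A union bound over the sets completes the proof. □

### 5.1 Matching bounds

We can now prove the main result. In the lower bound, one factor $\ln n$ comes from the counting in Lemma 4.2 and another from the number of scales in Lemma 4.3. The factor $r$ comes from complete bipartite subgraphs of $G$.

**Theorem 5.2** *Fix $\nu\in(0,1]$ and $\theta\ge0$, and let $\mathbf Q$ be the random matrix above. There are an absolute constant $C_1$ and a constant $C_2=C_2(\nu,\theta)>0$ such that the following statements hold simultaneously with probability tending to one.*

*(a) For every convex $\psi$ and every $\epsilon\in(0,1]$, there is a subtrahend of the form (7) with which* revised_rectangular *solves at most $\exp(C_1\epsilon^{-2}r\ln^2n)$ relaxations.*

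*(b) If $\psi(\mathbf x)=\mathbf c^{\mathsf T}\mathbf x$ with $\|\mathbf c\|_\infty\le\theta$, and $\epsilon\in(0,1]$, then*

$$N(f,\epsilon)\ge\exp(C_2\,r\ln^2n),\qquad N_2(f,\epsilon)\ge\exp\bigl(C_2\sqrt{pn/r}\bigr).$$

*(c) If $n^{-\nu/20}\le\epsilon\le1$ and $\psi(\mathbf x)=(1150\,r/\epsilon)\|\mathbf x\|^2$, then*

$$N(f,\epsilon)\ge\exp(C_2\,\epsilon^{-2}r\ln^2n).$$

*Proof* Assume the conclusions of Lemma 5.1, and let $n$ be large in terms of $\nu$ and $\theta$.

For (a), take $k=\lceil528^2\epsilon^{-2}r\ln^2(n+1)\rceil$ and $\lambda=33\sqrt{kr}$. Then (4) and (5) hold, and $K=O(\epsilon^{-2}r\ln n)$. Theorem 3.4 gives the bound.

We prove the bounds on $N(f,\epsilon)$ in (b) and (c) together. In both cases the Hessian is $\mathbf Q+\mu\mathbf I$. In (b), we have $\mu=0$ and put $\gamma=\theta+1$. In (c), we have $\mu=2300\,r/\epsilon$ and put $\gamma=\epsilon$. Let

$$a=10^{-8}\nu^2,\qquad k=\lfloor a\gamma^{-2}r\ln n\rfloor,\qquad b_0=n^{1-\nu/4}.$$

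Let $\mathcal L$ consist of the powers of two in $[n^{\nu/4},n^{\nu/2}]$. For large $n$,

$$r\le k\le n^{\nu/4},\qquad n^{\nu/2}\le b_0/4,\qquad \tfrac\nu4\ln n\le L\le\ln n .$$

*Step 1: condition (9) holds with $\Gamma=3\gamma$.* In (b), this follows from $|f|\le\theta+1/2$ on $\Delta$.

In (c), apply Lemma 3.1 with $k'=\lceil66^2r/\epsilon^2\rceil$ and $\lambda'=33\sqrt{k'r}\le\mu$. This gives

$$f^*\ge-2\lambda'/k'=-66\sqrt{r/k'}\ge-\epsilon .$$

The points in (9) satisfy $\|\mathbf x\|^2\le1/(2k)$. Applying Lemma 3.1 to $-\mathbf Q$ with $\lambda=33\sqrt{kr}$, we get

$$f(\mathbf x)\le75\sqrt{r/k}+\mu/(4k)=O\bigl(\epsilon/\sqrt{\ln n}\bigr).$$

For large $n$ this is at most $\epsilon$, and (9) follows.

Now suppose that $N(f,\epsilon)<(n/(b_0+k))^k$, and let $J$ and $l$ be given by Lemma 4.3.

*Step 2: a complete bipartite subgraph inside $J$.* We use the counting argument of Kővári, Sós and Turán [12]. Let $m=\lceil\nu r/8\rceil$, so that $m\le r\le k$. Let $d_j$ be the degree of $j$ in the subgraph induced by $J$.

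Choose a uniformly random $m$-subset of $J$. By convexity and Lemma 5.1(b), its expected number of common neighbors in $J$ is at least

$$\sum_{j\in J}\left(\frac{\max\{d_j-m,0\}}{|J|}\right)^m\ge|J|\left(\frac p8-\frac m{|J|}\right)^m\ge|J|\left(\frac p{16}\right)^m .$$

The last inequality uses $p|J|/16\ge n^{3\nu/4}/32\ge m$. Since $(p/16)^{m-1}\ge n^{-\nu/8}$, the expectation is at least $n^{5\nu/8}/32\ge l$. Hence there are disjoint $S,T\subset J$ with $|S|=m$, $|T|=l$, and $q_{ij}\ge1/2$ on $S\times T$.

*Step 3: the contradiction.* Let $\mathbf u=\mathbf e_S/\sqrt m$ and $\mathbf v=\mathbf e_T/\sqrt l$. Then

$$\mathbf u^{\mathsf T}\mathbf Q\mathbf v\ge\tfrac12\sqrt{ml},\qquad\mathbf u^{\mathsf T}\mathbf Q\mathbf u\le m,\qquad\mathbf v^{\mathsf T}\mathbf Q\mathbf v\le33\sqrt{lr}.$$

The Cauchy–Schwarz inequality for the matrix in Lemma 4.3(a) gives

$$\frac{ml}4\le\bigl(m+\mu+384\gamma k\bigr)\left(33\sqrt{lr}+\mu+384\frac{\gamma l}L\right).$$

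Both $m$ and $\mu$ are $O(r/\gamma)$, while $\gamma k$ has order $r\ln n/\gamma$. Thus the first factor is at most $385\gamma k$.

Since $l\ge n^{\nu/4}$ and $\gamma\ge n^{-\nu/20}$, both $\sqrt{lr}$ and $\mu$ are $o(\gamma l/L)$. Thus the second factor is at most $385\gamma l/L$. These estimates are uniform in $p$ and $\epsilon$. It follows that

$$\frac{\nu r}{32}\le\frac m4\le\frac{385^2\gamma^2k}L\le\frac{4\cdot385^2\,a\,r}{\nu}<\frac{\nu r}{100},$$

a contradiction. Therefore $N(f,\epsilon)\ge(n^{\nu/4}/2)^k$, which proves (c) and the first bound in (b).

*Step 4: quadratic certificates.* In case (b), condition (9) holds with $\Gamma=3\gamma$ for every $k$. Take instead $b_0=n/2$ and $k=\lfloor a\gamma^{-1}\sqrt{pn/r}\rfloor$, and let $\mathcal L$ consist of one power of two in $[k,n/8]$.

Suppose that $N_2(f,\epsilon)<(n/(b_0+k))^k$. Lemma 4.3(b) gives a set $J$ with $|J|\ge n/4$ such that $\mathbf Q_J+384\gamma k\,\mathbf I$ is positive semidefinite. By Lemma 5.1(b), some $i\in J$ has a set $T$ of $d\ge pn/32$ neighbors in $J$. Applying the Cauchy–Schwarz inequality to $\mathbf e_{\{i\}}$ and $\mathbf e_T/\sqrt d$, we obtain for large $n$

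$$\frac d4\le(1+384\gamma k)\bigl(33\sqrt{dr}+384\gamma k\bigr)\le10^{-4}\sqrt{d/r}\cdot34\sqrt{dr}<\frac d4 .$$

This contradiction shows that $N_2(f,\epsilon)\ge(3/2)^k$. □

For fixed $\epsilon$ and a bounded linear term, (a) and (b) determine the logarithm of the least number of relaxations up to a constant factor. It has order $\ln^3n$ when $p$ is constant, and order $\ln^2n$ when $p=n^{\nu-1}$ with $\nu<1$. Part (c) shows that, for $\epsilon\ge n^{-\nu/20}$, the factor $\epsilon^{-2}$ in (a) cannot be improved uniformly over convex $\psi$. We do not claim that this factor is necessary for linear $\psi$.

### 5.2 Comparison with other separable underestimators

Finally, we show that the subtrahend of Section 3 has a weaker optimality property for every matrix. Let $U(\mathbf Q,\eta)$ be the least number of rectangles covering $\Delta$, each with a separable underestimator of $\frac12\mathbf x^{\mathsf T}\mathbf Q\mathbf x$ whose error $\sum_j\delta_j$ is at most $\eta$ throughout $\Delta\cap M$. This asks more than a certificate, which may have large errors where $f$ is far above $f^*$.

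**Theorem 5.3** *Let $\mathbf Q$ be any symmetric matrix with entries in $[-1,1]$, and let $\epsilon\in(0,1]$. Put $\kappa=\epsilon/(16\ln(n+1))$ and $U=U(\mathbf Q,\kappa^3/512)$. For every convex $\psi$, there is a subtrahend of the form (7) with which* revised_rectangular *solves at most $3(n+1)(2U)^{3/\kappa^2}$ relaxations.*

*Proof* Let $k=\lceil16\kappa^{-2}\log_2(2U)\rceil$ and $\lambda=\kappa k\ge1$. Then (5) holds with equality. The bound of Theorem 3.4 is at most $2(n+1)e^{k/8}$, which is at most the stated quantity. It remains to verify (4).

Let $V$ be an index set with $|V|\le k$. The cube $\{\mathbf x\mid\mathbf 0\le\mathbf x\le\mathbf e_V/k\}$ lies in $\Delta$, so one of the $U$ rectangles contains at least $2^{|V|}/U$ of its vertices. That rectangle contains a face of the cube whose set $B$ of free coordinates satisfies

$$|V\setminus B|\le\log_2U\le\kappa^2k/16 .$$

For $j\in B$, let $m_j$ be the supremum of $\delta_j$ on $[0,1/k]$. Then $\sum_{j\in B}m_j\le\kappa^3/512$. Hence the set $J=\{j\in B\mid m_j\le\kappa/(32k)\}$ omits at most $\kappa^2k/16$ elements of $B$.

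Apply (8) and Lemma 4.1(a) on the interval $(1/(4k),3/(4k))$. For each $j\in J$, we obtain a regular point at which $-\delta_j''\le16k^2m_j\le\kappa k/2$. By Lemma 4.1(b), the least eigenvalue of $\mathbf Q_J$ is at least $-\kappa k/2$.

Since $|V\setminus J|\le\kappa^2k/8$, at most $\kappa^2k^2/4$ entries of $\mathbf Q_V$ lie outside $J\times J$. They form a matrix of Frobenius norm at most $\kappa k/2$. Thus the least eigenvalue of $\mathbf Q_V$ is at least $-\kappa k=-\lambda$. □

In particular, fix $\epsilon$ and suppose that some system of separable underestimators achieves uniform error $\kappa^3/512$ with quasi-polynomially many rectangles. Then revised_rectangular with (7) solves only quasi-polynomially many relaxations.

All our bounds count relaxations and ignore the cost of solving them. For a given matrix, condition (4) would also have to be checked, for example by examining its principal submatrices of order at most $k$. The constants are large, and we make no claim about the problem sizes tested in [13]. The tridiagonal matrices used there are too sparse for Theorem 5.2. They satisfy (4) with $\lambda=3$ for every $k$, so over the simplex Theorem 3.4 gives $n^{O(1/\epsilon)}$ relaxations. The exact order for densities between this case and $n^{\nu-1}$ remains open.
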